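# Tightness of the Partition Bound for Markov Random Fields with Helpers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret key agreement with helpers when the source is a finite-alphabet Markov random field on a connected graph. We ask when the graph alone guarantees that the Csiszár–Narayan partition bound equals the secret key capacity. We prove that it does whenever the graph has no *triad*, a configuration of three targets and three helpers defined by three connectivity conditions. This contains the known tightness theorems for trees and for unrestricted sources. We then characterize, on every connected graph, the target sets for which the bound is tight and stays tight when any of the helpers become targets. In particular, on a 2-connected graph, every helper set that admits a counterexample contains a set of exactly three helpers that admits one. For a single fixed target set, we obtain exact criteria on cycles and on 3-connected graphs. The bound is tight for all target sets if and only if every block of the graph has at most five vertices.

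## I. Introduction

Each terminal $v$ in $V=\{1,\ldots,m\}$ observes i.i.d. copies of one component $X_v$ of a finite-valued source $X_V$. By public discussion, the *targets* in a set $A\subseteq V$, $|A|\ge2$, wish to generate a common key concealed from an eavesdropper who hears the discussion. The other terminals are *helpers*. Csiszár and Narayan [1] expressed the largest key rate $C_{\rm SK}(A)$ through a linear program (LP) over fractional partitions of $V$. Keeping only ordinary partitions gives their partition upper bound.

The bound is tight without helpers [2], [3], and Chan [2] found a source with three targets and three helpers for which it is strict. Pathegama and Bhattacharya [4] recently proved that it is tight for every source exactly when $|A|\in\{2,m-2,m-1,m\}$. Conditional independence can change this answer: for a Markov random field on a tree, the bound is tight for every $A$ [1].

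Every source is a Markov random field on the complete graph, so these two theorems describe the densest and the sparsest connected graphs. Intermediate graphs are considered in [4] for two targets, where tightness is automatic. To our knowledge, their effect on tightness itself has not been studied. We ask: *given the Markov graph, which terminals can be allowed to act as helpers without the partition bound becoming loose?*

The answer depends on six vertices at a time. Take a 2-connected graph and a set of terminals, any subset of which may act as the helpers. The bound is always tight if and only if no three of these terminals can be the helpers of a triad (Definition III.1). General connected graphs are treated block by block.

For a single fixed target set, the absence of a triad is sufficient for tightness. We show that it is also necessary on cycles, on 3-connected graphs, and on 2-connected graphs with exactly three helpers. It is not necessary in general, and we leave that finer classification open.

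The proof adapts the covering property of [4] to optimal LP solutions supported on connected sets. The theory of balanced matrices [8], [9] then yields either an optimal partition or an odd cyclic arrangement of targets and helpers, of arbitrary length. A graph argument extracts a triad from any such arrangement. Our counterexamples are hypergraphical sources [3] built around the fractional partition in Chan's example.

Two other lines of work are related. For pairwise independent networks, the bound is connected with Steiner tree packing [5], and odd cyclic configurations are a known obstruction to describing Steiner trees by partition inequalities [6]. Ke and Chen [7] classify Markov graphs by a different property, the sufficiency of the Shannon inequalities.

### Layout of this paper

Section II collects the background, and Section III states the results. Sections IV and V prove tightness in the absence of triads. Section VI constructs counterexamples, and Section VII treats particular graph families. Section VIII describes what remains open.

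## II. Preliminaries

### The LP and the partition bound

Write $B^c=V\setminus B$ and $f(B)=H(X_B\mid X_{B^c})$. The function $f$ is supermodular, with $f(\emptyset)=0$. A *fractional partition* $\lambda$ assigns nonnegative weights to the nonempty sets $B\not\supseteq A$, subject to the balance conditions $\sum_{B\ni v}\lambda_B=1$ for all $v\in V$. By [1],
$$C_{\rm SK}(A)=H(X_V)-R_{\rm CO}(A),\qquad R_{\rm CO}(A)=\max_\lambda\sum_B\lambda_Bf(B).\tag{1}$$

A partition $\pi$ of $V$ is *admissible* if it has at least two atoms and each atom meets $A$. Weight $1/(|\pi|-1)$ on the complement of each atom gives a fractional partition. Hence
$$R_{\rm CO}(A)\ \ge\ \max_{\pi\text{ admissible}}\frac1{|\pi|-1}\sum_{D\in\pi}f(D^c).\tag{2}$$
The partition upper bound on $C_{\rm SK}(A)$ is $H(X_V)$ minus the right side of (2).

### Markov random fields

Throughout, $G$ is a connected graph on $V$. The source is a *Markov random field* (MRF) on $G$ if $X_P$ and $X_Q$ are conditionally independent given $X_S$ whenever $S$ separates $P$ from $Q$. We call the pair $(G,A)$ **tight** if (2) is an equality for every finite-alphabet MRF on $G$.

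A nonempty vertex set is *connected* if it induces a connected subgraph. Two connected sets *touch* if their union is connected. Since $B^c$ separates the components of $G[B]$ from one another, the chain rule gives, for an MRF,
$$f(B)=\sum_{C\text{ a component of }G[B]}f(C).\tag{3}$$

### Graphs and balanced matrices

A *block* of $G$ is a bridge or a maximal 2-connected subgraph. Deleting the edges of a block $K$ leaves one component for each $v\in K$, the *branch* of $v$. Let $A_K$ be the set of vertices of $K$ whose branches meet $A$. If $G$ is 2-connected, then $K=G$ and $A_K=A$.

We use two standard facts [11]. The *fan lemma* says that in a 2-connected graph, a vertex $v$ outside a set $Y$ with $|Y|\ge2$ has two paths to $Y$ that share only $v$ and meet $Y$ only at their ends. *Dirac's theorem* says that any three vertices of a 3-connected graph lie on a cycle.

Some vertices of a graph $\Gamma$ are *linked avoiding* $S$ if they lie in one component of $\Gamma-S$. For a vertex set $W$, the *reduced graph* $\Gamma\langle W\rangle$ joins two vertices of $W$ when $\Gamma$ has a path between them with no interior vertex in $W$; compare [10]. For $S\subseteq W$, vertices of $W$ are linked avoiding $S$ in $\Gamma\langle W\rangle$ exactly when they are in $\Gamma$. In particular, reduction to at least three vertices preserves 2-connectivity.

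A 0/1 matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in every row and column.

**Theorem II.1** ([8], [9]). *If $M$ is balanced, every vertex of $\{y\ge0:My\le\mathbf 1\}$ is integral.*

## III. Main Results

**Definition III.1 (Triads).** Six distinct vertices $(t_1,t_2,t_3;u_1,u_2,u_3)$ of a 2-connected graph form a *triad* if, whenever $\{i,j,k\}=\{1,2,3\}$,
$$u_i,\ t_j,\ t_k\quad\text{are linked avoiding}\quad\{t_i,u_j,u_k\}.$$
An *$A$-triad* of $G$ is a triad of a block $K$ with all $t_i\in A_K$ and all $u_i\notin A_K$.

The basic example consists of three targets and three helpers alternating along a cycle.

**Theorem III.1 (Tightness).** *If $G$ has no $A$-triad, then $(G,A)$ is tight.*

An $A$-triad requires three targets, three helpers and a cycle. The theorem therefore contains all the positive cases of [4], as well as the tightness for trees in [1].

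It also gives new cases with arbitrarily many helpers. For example, let $G$ be 2-connected, and let the helpers form one path of vertices of degree two. Among any three helpers, the outer two separate the middle one from all targets. Thus $(G,A)$ is tight, however the targets are interconnected.

**Theorem III.2 (Characterization).** *The following are equivalent.*

(a) *$(G,A')$ is tight for every $A'\supseteq A$.*

(b) *No block $K$ has a triad with $u_1,u_2,u_3\notin A_K$.*

*If $G$ is 2-connected, they are also equivalent to the following.*

(c) *$(G,A')$ is tight for every $A'\supseteq A$ with $|A'|=m-3$.*

Condition (b), like the hypothesis of Theorem III.1, can be tested in polynomial time by examining all six-tuples of vertices.

**Theorem III.3 (Graph families).**

(i) *If $G$ is 2-connected and $|A|=m-3$, then $(G,A)$ is tight if and only if there is no $A$-triad.*

(ii) *If $G$ is a cycle, then $(G,A)$ is tight if and only if the helpers form at most two arcs.*

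(iii) *If $G$ is 3-connected, then $(G,A)$ is tight if and only if $|A|\in\{2,m-2,m-1,m\}$.*

(iv) *If $G$ is 2-connected and $2\le k\le m$, then $(G,A)$ is tight for every $A$ of size $k$ if and only if $k\in\{2,m-2,m-1,m\}$.*

(v) *$(G,A)$ is tight for every $A$ if and only if every block of $G$ has at most five vertices.*

By (iii), even a sparse 3-connected Markov graph has no tight target sets beyond those of an unrestricted source.

## IV. Structure of Optimal Supports

Fix an MRF on $G$. We use two properties of supports. First, balance implies the *exchange property*: if a member of a support contains $v$ but not $w$, then another member contains $w$ but not $v$.

Second, if $\lambda$ is optimal in (1), then so is every fractional partition $\mu$ with $\operatorname{supp}\mu\subseteq\operatorname{supp}\lambda$. Indeed, $\lambda=\alpha\mu+(1-\alpha)\mu'$ for a small $\alpha>0$ and a fractional partition $\mu'$.

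### A. Connected supports

**Lemma IV.1.** *There are a block $K$ and an optimal $\lambda$ whose support $\mathcal C$ has the following properties.*

(P1) *Every member is connected.*

(P2) *If two members touch and neither contains the other, their union contains $A$.*

(P3) *Every member meets $A$.*

(P4) *Every member is a union of branches of $K$.*

*Proof.* By (3), replacing a set by its components preserves both feasibility and the objective. Among the optimal solutions satisfying (P1), choose one that maximizes $\sum_B\lambda_B3^{|B|}$.

Suppose $B,B'$ violate (P2). Subtract a small weight $\epsilon$ from each, and add $\epsilon$ to $B\cup B'$ and to every component of $B\cap B'$. The result is feasible and satisfies (P1). It is optimal by (3) and supermodularity. Since $3^{|B\cup B'|}>3^{|B|}+3^{|B'|}$, this contradicts our choice.

For (P3), take $B\in\mathcal C$ and an edge $vd$ with $v\in B$, $d\notin B$. By exchange, some $B'\in\mathcal C$ contains $d$ but not $v$. By (P2), $B$ contains every target that $B'$ omits.

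For (P4), we first show that if $w\in B\in\mathcal C$, then $B^c$ lies in one component of $G-w$. Take a target $a\notin B$, and suppose $B^c$ meets a component $D$ that does not contain $a$. Some $d\in D\setminus B$ has a neighbor in $B$. By exchange, some $B'\in\mathcal C$ contains $d$ but not $w$, so $B'\subseteq D$. Then $B$ and $B'$ touch, are incomparable, and both omit $a$. This contradicts (P2).

It follows that all edges between $B$ and $B^c$ lie in one block. Otherwise, some vertex $w$ separates two of these edges. If $w\in B$, their ends in $B^c$ contradict the preceding paragraph. If $w\notin B$, their ends in $B$ contradict (P1).

Choose a block $K$ that occurs in this way, and keep only the members whose boundary edges lie in $K$. They are unions of branches of $K$. Their total weight is the same at the two ends of any edge outside $K$. It is also the same at the two ends of any edge in $K$, by balance, because each discarded member contains both ends or neither. After rescaling, the retained weights therefore form a fractional partition. It is optimal and inherits (P1)–(P3). ∎

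### B. A partition or an odd hole

**Lemma IV.2.** *Suppose $\mathcal C$ does not contain the complements of all atoms of any admissible partition. Then there are an odd $n\ge3$, members $B_1,\ldots,B_n$ of $\mathcal C$, distinct targets $t_1,\ldots,t_n$ and distinct helpers $u_1,\ldots,u_n$ such that:*

- *any two of the $B_i$ together cover $A$;*
- *among these $2n$ vertices, $B_i$ omits exactly $t_i,u_i,u_{i+1}$, with indices taken modulo $n$.*

*Proof.* Let $B_0$ be an inclusion-minimal member. Let $\mathcal D$ consist of the members that touch $B_0$ but do not contain it. Each is incomparable with $B_0$, so (P2) gives
$$\emptyset\ne A\setminus B_0\subseteq B\qquad(B\in\mathcal D).\tag{4}$$
Put
$$o(v)=\sum_{B\in\mathcal D:\ v\notin B}\lambda_B,\qquad \gamma=\sum_{B\in\mathcal D}\lambda_B+\sum_{B\supseteq B_0}\lambda_B-1.$$
There are three kinds of vertices $v$.

1. If $v\in B_0$, every member containing $v$ touches $B_0$. Balance gives $o(v)=\gamma$.
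2. If $v\notin B_0$ and every member containing $v$ touches $B_0$, balance gives $o(v)\le\gamma-\lambda_{B_0}$. Any outside neighbor of $B_0$ is of this kind, so $\gamma\ge\lambda_{B_0}>0$.
3. Otherwise, $v$ lies in a member $B'$ that does not touch $B_0$. Let $B\in\mathcal D$. By (P3) and (4), $B$ and $B'$ share a target. Any target omitted by $B$ lies in $B_0$ and is thus omitted by $B'$. So $B$ and $B'$ are comparable by (P2). Since only $B$ touches $B_0$, we have $B'\subseteq B$. Hence $o(v)=0\le\gamma-\lambda_{B_0}$.

Let $M$ have rows $v\in V$ and columns $B\in\mathcal D\cup\{B_0\}$, with a one exactly when $v\notin B$. The vector $y_B=\lambda_B/\gamma$ satisfies $My\le\mathbf 1$, with equality in every row $v\in B_0$, and has $y_{B_0}>0$.

If $M$ were balanced, Theorem II.1 would make $y$ a convex combination of 0/1 vectors satisfying the same constraints. One of them would have $y_{B_0}=1$. The complements of its selected sets would cover each vertex exactly once, and so form an admissible partition. Thus $M$ is not balanced.

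An offending submatrix decomposes into cycles, one of which has odd order $n\ge3$. This gives columns $B_1,\ldots,B_n$ and rows $u_1,\ldots,u_n$ such that $u_j\notin B_i$ exactly when $j\in\{i,i+1\}$. These sets are pairwise incomparable. They touch pairwise, by (4) and the definition of $\mathcal D$. By (P2), no target is omitted by two of them. Hence every $u_j$ is a helper, and we may take $t_i$ to be any target outside $B_i$. ∎

The remaining ingredient concerns graphs alone and is proved in Section V.

**Proposition IV.3.** *Let $n\ge5$, and let $\Gamma$ be a 2-connected graph whose vertices are $n$ targets $t_i$ and $n$ helpers $u_i$. Suppose $\Gamma-T_i$ is connected for every $i$, where $T_i=\{t_i,u_i,u_{i+1}\}$ with indices modulo $n$. Then $\Gamma$ has a triad whose first three vertices are targets and whose last three are helpers.*

*Proof of Theorem III.1.* Suppose (2) is strict for some MRF. Every fractional partition supported in $\mathcal C$ is optimal, so Lemma IV.2 applies.

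Replace each of its $2n$ vertices by the vertex of $K$ in the same branch. By (P4), membership in the sets $B_i$ is unchanged, so the vertices remain distinct. We have $t_i\in A_K$. We also have $u_i\notin A_K$, because the branch of $u_i$ avoids $B_{i-1}\cup B_i\supseteq A$.

Each $B_i\cap K$ is connected, since a path between two vertices of a block stays in that block. If $n=3$, the six vertices form an $A$-triad. If $n\ge5$, apply Proposition IV.3 to the reduced graph of $K$ on the $2n$ vertices. Its triad is an $A$-triad of $G$. ∎

## V. Reducing an Odd Hole to a Triad

We prove Proposition IV.3 by contradiction. In this section, "triad" means a triad with the required labels, and we assume there is none.

Since $n\ge5$, the subgraph induced by the targets has either three components or a component with at least three vertices. We can therefore choose three targets $\tau=\{a,b,c\}$ in one of two ways.

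- **Case I:** they lie in different components of that subgraph.
- **Case II:** $ab$ and $bc$ are edges.

Rotate the indices so that $b=t_1$, and write $p=u_1$, $q=u_2$. Thus $\Gamma-\{b,p,q\}$ is connected.

For a set $U$ of three helpers, let $\Sigma(U)=\Gamma\langle\tau\cup U\rangle$. This is a 2-connected graph on six vertices. Say that $u\in U$ *fits* $t\in\tau$ if $(\tau\setminus\{t\})\cup\{u\}$ is connected in $\Sigma(U)$. A perfect matching of fitting pairs would be a triad, so there is none.

Call $U$ *free* if each $u\in U$ fits some target. Equivalently, for each $u\in U$, the component of $u$ in $\Gamma-(U\setminus\{u\})$ contains at least two vertices of $\tau$.

### A. Finding a free set

**Lemma V.1.** *Some set $\{p,q,y\}$ of three helpers is free.*

*Proof.* In such a set, $y$ always fits $b$. If none is free, every helper $y\ne p,q$ has at least one of these types:

- type L: the component of $p$ in $\Gamma-\{q,y\}$ contains at most one vertex of $\tau$;
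- type R: the component of $q$ in $\Gamma-\{p,y\}$ contains at most one vertex of $\tau$.

Since $\Gamma-T_2$ and $\Gamma-T_n$ are connected, $u_3$ is not of type L and $u_n$ is not of type R. Hence, for some $3\le j<n$, the helper $r=u_j$ has type R and $\ell=u_{j+1}$ has type L.

Let $P$ be the component of $p$ in $\Gamma-\{q,\ell\}$, and let $Q$ be the component of $q$ in $\Gamma-\{p,r\}$. Following shortest paths to $\{p,q\}$ in $\Gamma-T_j$, we see that $P\cup Q$ contains every vertex outside $T_j$. Each of $P,Q$ contains at most one vertex of $\tau$. Consequently,
$$\tau=\{t_j,a',c'\},\qquad P\cap\tau=\{a'\},\qquad Q\cap\tau=\{c'\}.$$
So $t_j$ has no neighbor in $P\cup Q$, and its neighbors are exactly $\ell$ and $r$. In particular, $r\notin P$ and $\ell\notin Q$.

By 2-connectivity, $r$ has a neighbor in $Q$. Thus $c',r,t_j$ are linked avoiding $\{a',p,\ell\}$.

Next, take a shortest path from $a'$ to $\{q,\ell\}$ in $\Gamma-p$. All its vertices except the last lie in $P$, so it avoids $r$ and $c'$. It cannot end at $q$, since $a'\notin Q$. Thus $a',\ell,t_j$ are linked avoiding $\{c',p,r\}$.

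Finally, $a',c',p$ are linked avoiding $T_j=\{t_j,\ell,r\}$. These three statements give a triad, a contradiction. ∎

### B. Case I

Let $U$ be free. We claim that in $\Sigma(U)$ some target has exactly two neighbors, one target and one helper. By Hall's theorem, one of two situations occurs.

*Two helpers $u',u''$ fit only the same target $t'$.* Then $u'$ is adjacent to a target $s\ne t'$. If $t'$ were adjacent to $u'$ or $s$, then $u'$ would fit a second target. Likewise, $t'$ is not adjacent to $u''$. Only one target and one helper remain as possible neighbors of $t'$, and 2-connectivity requires both.

*No helper fits some target $t$.* The other two targets are nonadjacent, since otherwise neither could have a helper neighbor and $t$ would be a cut vertex. They also have no common helper neighbor. So one of them has at most one helper neighbor, and its neighbors are exactly that helper and $t$.

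This proves the claim. Write $\tau=\{t,t',t''\}$, where the neighbors of $t'$ are $t$ and a helper $u$. Then $\{t,u\}$ separates $t'$ from $t''$ in $\Gamma$. Applying the fan lemma to $t'$ and to $t''$ gives a cycle through $t,t',u,t''$ in this order.

In Case I, the arcs from $t$ to $t'$ and from $t''$ to $t$ each contain a helper. Three targets and three helpers therefore alternate along the cycle, which gives a triad.

### C. Case II

Let $U=\{p,q,y\}$ be free, and recall that $y$ fits $b$. In $\Sigma(U)$, a helper fits $c$ if it is adjacent to $a$ or $b$, and it fits $a$ if it is adjacent to $b$ or $c$. Both $p$ and $q$ have neighbors in $\tau$. As there is no perfect matching,
$$\text{within }\tau,\ \text{either both }p,q\text{ are adjacent only to }c,\ \text{or both only to }a.\tag{5}$$

By symmetry, assume that the first alternative holds for some $y$. The component $Z$ of $\Gamma-\{c,y\}$ containing $a,b$ then avoids $p,q$. Choose such a $y$ with $|Z|$ smallest.

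The edge $cp$ of $\Sigma(U)$ gives a path $\Pi_p$ from $c$ to $p$ that avoids $q$ and $y$. It also avoids $Z$, which can be entered or left only through $c$ and $y$. Similarly, there is a path $\Pi_q$ from $c$ to $q$ that avoids $p$, $y$ and $Z$.

**Claim 1.** *$Z$ contains no helper.*

Suppose $y'\in Z$ is a helper. The paths $\Pi_p,\Pi_q$ show that $\{p,q,y'\}$ is free, with both $p$ and $q$ adjacent to $c$ in its reduced graph. So the first alternative of (5) holds for $y'$. Let $Z'$ be the corresponding component.

A path from $y$ to $p$ in $\Gamma-c$ avoids $Z$, and hence avoids $y'$. Since $p\notin Z'$, it follows that $y\notin Z'$. Therefore $Z'\subseteq Z\setminus\{y'\}$, contradicting minimality.

**Claim 2.** *If $y=u_i$, then $t_{i-1},t_i\in Z$.*

Let $t$ be one of these two targets, and let $T\in\{T_{i-1},T_i\}$ be the set containing it. Since $y\in T\setminus T_1$, the connected graph $\Gamma-T$ contains $b$ and at least one of $p,q$. Take a shortest path in it from $b$ to $\{p,q\}$. It passes through $c$, so $t\ne c$. By symmetry, assume that it ends at $p$.

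Suppose $t\notin Z$. Then $a,b,p$ are linked avoiding $\{t,q,y\}$. Also, $a,t,y$ are linked avoiding $T_1=\{b,p,q\}$. There are paths from $c$ to $t$ in $\Gamma-y$, and they all avoid $Z$.

If one of them avoids $p$, combine it with $\Pi_q$ and the edge $bc$. This links $b,t,q$ avoiding $\{a,p,y\}$ and completes a triad.

Otherwise, all of them pass through $p$. Then $\Pi_q$ avoids $t$, so $a,b,q$ are linked avoiding $\{t,p,y\}$. On any one of these paths, the part from $p$ to $t$ avoids $q$; if not, $\Pi_q$ would let us bypass $p$. Together with $\Pi_p$ and $bc$, this part links $b,t,p$ avoiding $\{a,q,y\}$. Again we have a triad, which proves Claim 2.

The set $Z\cup\{y\}$ is connected, since $c$ is not a cut vertex. By the two claims, it links $t_{i-1},t_i,u_i$ avoiding $\{c,u_{i-1},u_{i+1}\}$. Since $\Gamma-T_{i-1}$ and $\Gamma-T_i$ are connected,
$$(t_{i-1},t_i,c;\ u_{i+1},u_{i-1},u_i)$$
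is a triad. This contradiction proves Proposition IV.3. ∎

## VI. Counterexamples

A *pattern* for $(G,A)$ consists of disjoint sets $S_1,\ldots,S_k$ and connected sets $B_1,B_2,B_3$ with the following properties, where $U=V\setminus\bigcup_jS_j$.

1. The $S_j$ cover $A$. Each meets $A$ and has a connected complement.
2. Each $S_j$ either lies in all three $B_i$, or lies in two and is disjoint from the third.
3. Each vertex of $U$ lies in exactly one $B_i$.
4. Each $B_i$ meets $U$ and omits a target.

**Proposition VI.1.** *If $(G,A)$ has a pattern, it is not tight.*

*Proof.* Form a list $\mathcal E$ consisting of $B_1,B_2,B_3$ and the sets $S_j^c$. List $S_j^c$ twice if $S_j$ lies in all three $B_i$, and once otherwise. Let $N$ be the length of the list. Every vertex is omitted by exactly two entries.

Attach an independent uniform bit to each entry, and let $X_v$ consist of the bits of the entries containing $v$. A connected set that avoids a separator cannot meet both of its sides, so this source is an MRF on $G$. Moreover, $f(D^c)$ is the number of entries disjoint from $D$.

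Weight $1/(N-2)$ on each entry is a fractional partition. Since $f(S_j^c)=2$ and $f(B_i)\ge1$,
$$R_{\rm CO}(A)\ge\frac{2(N-3)+3}{N-2}=2+\frac1{N-2}.$$

For partitions, we use a count similar to the one in the counterexample of [4]. Let $\pi$ be admissible. Every atom $D$ has $f(D^c)\le2$. If $D$ meets $U$, it meets every $S_j^c$, and its target lies in at least two $B_i$; hence $f(D^c)\le1$. If $D\supseteq U$, then $f(D^c)=0$.

Either two atoms meet $U$ or one atom contains it. In both cases $\sum_{D\in\pi}f(D^c)\le2|\pi|-2$, so the right side of (2) is at most 2. ∎

On the alternating six-cycle, this construction uses six bits. The capacity is at most $15/4$, while the partition bound is at least 4.

*Remark.* The counterexamples can be made strictly positive. Propagate each bit along a spanning tree of its entry, flipping it independently with probability $\delta$ on each edge. The resulting distribution is positive and factorizes over the edges of $G$. By continuity of entropy, (2) remains strict for small $\delta>0$.

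**Corollary VI.2.** *Suppose a block $K$ has a triad. Let $A'$ be the set of all vertices outside the branches of $u_1,u_2,u_3$. Then $(G,A')$ is not tight.*

*Proof.* Let the $S_j$ be the other branches of $K$. Their complements are connected because $K$ is 2-connected. For $\{i,j,k\}=\{1,2,3\}$, let $C_i$ be the component of $K-\{t_i,u_j,u_k\}$ containing $u_i,t_j,t_k$. Let $B_i$ be the union of the branches of the vertices of $C_i$.

Each $u_i$ lies in exactly one of $C_1,C_2,C_3$, and each $t_i$ lies in exactly two. Any component left after deleting the six triad vertices from $K$ is adjacent to at least two of them. It therefore lies in at least two of the $C_i$. This is a pattern for $(G,A')$. ∎

*Proof of Theorem III.2.* If (b) holds and $A'\supseteq A$, there is no $A'$-triad, so Theorem III.1 gives (a). Clearly (a) implies (c). If (b) fails, the set $A'$ in Corollary VI.2 contains $A$, so (a) fails. When $G$ is 2-connected, this set has size $m-3$, so (c) fails too. ∎

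To keep the target set fixed, we use the following criterion.

**Lemma VI.3.** *Let $G$ be 2-connected, with distinct targets $t_1,t_2,t_3$. Suppose $B_1,B_2,B_3$ are connected sets such that $t_i\in B_j$ exactly when $i\ne j$, each $B_i$ contains a helper, and no helper lies in two of them. Then $(G,A)$ has a pattern.*

*Proof.* We use induction on $m$. Enlarge the $B_i$ as far as the hypotheses permit. They then cover $V$. If every target lies in at least two of them, taking the $S_j$ to be the individual targets gives a pattern.

Otherwise, we may assume that a target $r$ lies outside the connected set $Y=B_2\cup B_3$. By maximality, no target outside $Y$ has a neighbor in $Y$. The fan lemma gives two paths from $r$ to $Y$. Their last vertices before $Y$ are therefore distinct helpers $w$ and $w'$.

Let $\Pi$ be the first path up to $w$. Let $S$ consist of $\Pi$ and all components of $G-\Pi$ other than the one containing $Y$. Both $S$ and $S^c$ are connected, and
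$$\{r,w\}\subseteq S\subseteq B_1\setminus Y,\qquad w'\in B_1\setminus S.$$
Contracting $S$ to one target gives a smaller 2-connected graph that satisfies the hypotheses. By induction it has a pattern, whose preimage is a pattern for $(G,A)$. ∎

## VII. Tightness for Particular Graph Families

We prove Theorem III.3. Part (i) follows from Theorem III.1 and Corollary VI.2. In (iii)–(v), the "if" directions hold because no $A$-triad can exist.

### A. Cycles

If the helpers form at least three arcs, choose three targets with a helper between each consecutive pair. The three arcs joining these targets satisfy Lemma VI.3.

Conversely, suppose there is an $A$-triad. Its reduced graph is a six-cycle, in which each triple $u_i,t_j,t_k$ is consecutive. If two helpers were adjacent there, each would be followed on its other side by two targets, requiring four targets. So targets and helpers alternate, and the helpers of $G$ form at least three arcs. This proves (ii).

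### B. 3-connected graphs

Let $3\le|A|\le m-3$. We construct the sets required by Lemma VI.3. For $D\subseteq A$, let $\partial D$ be the set of helpers adjacent to $D$. Every component $D$ of $G[A]$ has $|\partial D|\ge3$, since otherwise $\partial D$ would separate $D$ from another helper.

**Case 1: $G[A]$ has at least three components.** Choose targets from three different components. By Dirac's theorem they lie on a cycle, and its three arcs are the required sets.

**Case 2: a component $D$ of $G[A]$ contains a path $a,b,c$.** Put $\tau=\{a,b,c\}$.

First suppose $a$ and $c$ are joined in $G[D]-b$. Then each pair in $\tau$ is joined by a path of targets avoiding the third vertex. Each helper in $\partial D$ has a path to $\tau$ with interior in $D\setminus\tau$. Since no vertex of $\tau$ is a cut vertex, we can choose three such helpers and paths that do not all end at the same vertex. Assign these helpers to distinct pairs in $\tau$, each pair containing the end of its helper's path. Adding each helper's path to the path joining its pair gives the required sets.

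Now suppose $a$ and $c$ lie in different components $D_a,D_c$ of $G[D]-b$. By 3-connectivity, $|\partial D_a|,|\partial D_c|\ge2$. A shortest path $\Pi$ from $D_a$ to $D_c$ in $G-b$ contains exactly one vertex of each of $\partial D_a$ and $\partial D_c$. Choose $p\in\partial D_a$ and $q\in\partial D_c$ off $\Pi$, distinct if possible.

If they must coincide, then $p$ is adjacent to both components, so $\Pi$ has a single interior vertex $y$. Hence $\partial D_a=\partial D_c=\{p,y\}$. In that event, replace $q$ by a third helper in $\partial D$. In either case, the required sets are
$$D_a\cup\Pi\cup D_c,\qquad D_a\cup\{b,p\},\qquad (D\setminus D_a)\cup\{q\}.$$

**Case 3: neither case applies.** Then $G[A]$ has a component $\{b,c\}$ and a further target $a$. Choose paths $P$ from $a$ to $b$ and $Q$ from $a$ to $c$, sharing only $a$, with smallest total length. Both are induced, and both contain helpers.

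Suppose $\partial\{b,c\}\subseteq P\cup Q$. Since all degrees are at least three, $b$ has a neighbor in the interior of $Q$, and $c$ has one in the interior of $P$. Reroute $Q$ to $b$ and $P$ to $c$ at the first such neighbors. By minimality, these must be the penultimate vertices of $Q$ and $P$. Then $|\partial\{b,c\}|=2$, a contradiction.

So some $u\in\partial\{b,c\}$ lies on neither path. The required sets are $P$, $Q$ and $\{b,c,u\}$. This proves (iii).

### C. Blocks with at least six vertices

Let $K$ be 2-connected with at least six vertices, and let $C$ be a longest cycle. If $|C|\ge6$, choose six vertices on $C$ and label them alternately.

Otherwise, the fan lemma and the maximality of $C$ show that every vertex off $C$ is adjacent to two vertices at distance two on $C$. There are two possibilities.

- If $|C|=5$, label it $t_1,t_2,u_1,t_3,u_2$ so that an outside vertex $u_3$ is adjacent to $t_1$ and $u_1$.
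- If $|C|=4$, two outside vertices are adjacent to the same opposite pair, since otherwise there is a six-cycle. This gives a subgraph $K_{2,4}$. Label its smaller side $t_1,t_2$ and its larger side $t_3,u_1,u_2,u_3$.

In each case we obtain a triad whose three triples lie in connected sets that meet only at $t_1,t_2,t_3$. Corollary VI.2 now proves (v). If $K=G$, Lemma VI.3 applies to every $A$ containing the $t_i$ and none of the $u_i$. Such an $A$ exists of each size from 3 to $m-3$, which proves (iv). ∎

## VIII. Conclusion

Every failure of the partition bound for a Markov random field is witnessed by a triad. Triads determine exactly when the bound is tight for a target set and all its supersets. For a single target set, however, a triad need not cause failure, as the following example shows.

**Example.** Take targets $A=\{a,b,c\}$, helpers $w,y,p,q$, and edges
$$ab,\ bc,\ cy,\ yw,\ wa,\ wb,\ pw,\ py,\ qw,\ qy.$$
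Then $(a,b,c;q,y,p)$ is an $A$-triad, so $(G,A\cup\{w\})$ is not tight by Corollary VI.2. Nevertheless, $(G,A)$ is tight.

To see this, suppose (2) is strict. Lemma IV.2 gives members $B_a,B_b,B_c$ of $\mathcal C$, named after the target each omits. Since $B_b$ joins $a$ to $c$, it contains $w$ and $y$, and so omits $p$ and $q$. Each of $B_a,B_c$ therefore contains one of $p,q$. This forces $w\in B_c$. Hence the third helper in the lemma is $y$, so $y\notin B_a$ and $w\in B_a$.

By exchange, some member $B$ contains $a$ but not $w$. Since $B$ is connected and omits a target, it is $\{a\}$ or $\{a,b\}$.

For $t\in B$, let $L$ be a maximal member that contains $B_t$ and omits $t$. If $L\ne V\setminus\{t\}$, some helper $v\notin L$ is adjacent to $L$. Since $B$ contains $t$ but not $v$, some member contains $v$ but not $t$. By (P2), that member properly contains $L$, a contradiction.

Thus $\mathcal C$ contains $B$ and every $V\setminus\{t\}$ with $t\in B$. Their complements form an admissible partition, which must be optimal. This contradicts the strictness of (2).

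The classification for a single fixed target set therefore needs more than triads when $G$ has two-vertex cuts. We leave open whether every pair $(G,A)$ that is not tight has a pattern in the sense of Section VI.

## References

[1] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, 2004.

[2] C. Chan, "On tightness of mutual dependence upperbound for secret-key capacity of multiple terminals," arXiv:0805.3200, 2008.

[3] C. Chan and L. Zheng, "Mutual dependence for secret key agreement," in *Proc. CISS*, 2010.

[4] M. Pathegama and S. Bhattacharya, "Tightness of the partition bound for multiterminal secret key capacity," arXiv:2611.29616, 2026.

[5] S. Nitinawarat, C. Ye, A. Barg, P. Narayan and A. Reznik, "Secret key generation for a pairwise independent network model," *IEEE Trans. Inf. Theory*, vol. 56, no. 12, 2010.

[6] S. Chopra and M. R. Rao, "The Steiner tree problem I: Formulations, compositions and extension of facets," *Math. Programming*, vol. 64, 1994.

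[7] H. Ke and Q. Chen, "Shannon-tightness of Markov random fields," arXiv:2612.28073, 2026.

[8] C. Berge, "Balanced matrices," *Math. Programming*, vol. 2, 1972.

[9] D. R. Fulkerson, A. J. Hoffman and R. Oppenheim, "On balanced matrices," *Math. Programming Study*, vol. 1, 1974.

[10] R. W. Yeung, A. Al-Bashabsheh, C. Chen, Q. Chen and P. Moulin, "On information-theoretic characterizations of Markov random fields and subfields," *IEEE Trans. Inf. Theory*, vol. 65, no. 3, 2019.

[11] J. A. Bondy and U. S. R. Murty, *Graph Theory*. Springer, 2008.
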